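# On majority, noise sensitivity, and extremal monotone decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Donnell and Servedio showed that no monotone function with a decision tree of odd depth $d$ has larger average sensitivity than $\mathsf{Maj}_d$. We show that exact equality can hold for functions asymptotically uncorrelated with every halfspace. Among the monotone functions of $n \ge d$ variables attaining equality, the least noise stability at correlation $\rho \in (0,1)$ is of order
$$\rho\cdot\min\Big\{1,\ \frac dn+\frac{1}{(1-\rho)\sqrt d}\Big\}.$$
Our examples give explicit monotone functions that are sensitive to noise of the optimal rate $O(1/\sqrt n)$, matching Talagrand's random construction. We also settle, for odd $d$, O'Donnell and Servedio's conjecture that $\mathsf{Maj}_d$ is extremal among decision trees of its own size: it holds if and only if $d \le 15$.

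## 1 Extremal decision trees

Throughout, $d$ is odd, inputs are uniform on $\{-1,1\}^n$, and implied constants are absolute.

**Influences and noise:** Write $D_if(x)=\frac12\big(f(x^{i\to 1})-f(x^{i\to -1})\big)$. For monotone $f\colon\{-1,1\}^n\to\{-1,1\}$ this is 0 or 1, and its mean is the influence $\mathrm{Inf}_i(f)=\hat f(i)$. The *sensitivity* at $x$ is $\mathrm{sens}_f(x)=\sum_i D_if(x)$, and its mean is the *average sensitivity* $\mathrm I(f)$.

Let $0<\delta<1$ and $\rho=1-\delta$. Put each coordinate in a set $J$ independently with probability $\delta$, and obtain $y$ from $x$ by resampling the coordinates in $J$. Each bit is then flipped with probability $\delta/2$. Define
$$\langle g,f\rangle_\rho=\mathbf E[g(x)f(y)]=\sum_{S}\rho^{|S|}\hat g(S)\hat f(S).$$
The *noise stability* of $f$ is $\mathrm{Stab}_\rho(f)=\langle f,f\rangle_\rho$.

**Decision trees:** Our trees never repeat a query, and their *size* is their number of leaves. If a tree computes $f$ and $\Sigma$ is the sum of the answers it receives, then [OS04, Proposition 1]
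$$\sum_i\hat f(i)=\mathbf E[f\cdot\Sigma].\tag{1}$$
From this O'Donnell and Servedio deduced that $\mathrm I(f)\le \mathrm I(\mathsf{Maj}_d)=\Theta(\sqrt d)$ for every monotone $f$ with a tree of depth at most $d$ (see also [OS07]). We call such an $f$ *$d$-extremal* if equality holds.

A *majority tree* is a complete tree of depth $d$ that outputs the majority of the answers it receives. The variables it queries may depend on earlier answers. The following is the equality case in the proof of [OS04, Theorem 1].

**Proposition 1** *A monotone function of $n\ge d$ variables is $d$-extremal if and only if a majority tree computes it. In particular, $d$-extremal functions are balanced.*

**Proof:** Pad a tree for $f$ so that every path has length $d$. Then $\Sigma$ is a sum of $d$ independent signs, so it is never zero. By (1), $\mathrm I(f)\le\mathbf E|\Sigma|=\mathrm I(\mathsf{Maj}_d)$, with equality exactly when $f=\mathrm{sgn}(\Sigma)$ everywhere. □

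Let $\xi_1,\dots,\xi_d$ be the answers received by a majority tree, and let $h_t$ count the 1's among the first $t$. Revealing the answers one at a time gives the martingale expansion
$$f=\sum_{t=1}^d\pi_t(h_{t-1})\,\xi_t,\qquad \pi_t(h)=\Pr\Big[h+\mathrm{Bin}(d-t,\tfrac12)=\tfrac{d-1}2\Big].\tag{2}$$

**Counter functions:** Most majority trees do not compute monotone functions, but the following ones do. Let $p_0=2,\ p_1=3,\ p_2=5,\dots$ be the primes, and let $\nu(t)$ be the exponent of 2 in $t$. For an integer $q\ge1$ set
$$m_t=q\cdot p_{\nu(t)}\qquad(1\le t\le d).$$
The variables are arranged in $d$ layers. Layer $t$ has one variable $x_{t,a}$ for each residue $a$ modulo $m_t$. The function $F_{d,q}$ is computed as follows.

> Start a counter at $h=0$. For $t=1,\dots,d$, read $x_{t,\ h \bmod m_t}$ and increment $h$ if the answer is 1. Output 1 if $h>d/2$ at the end, and $-1$ otherwise.

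At most $d/2^j$ values of $t$ have $\nu(t)=j$. Hence there are at most $Kqd$ variables, where $K=\sum_j 2^{-j}p_j<\infty$.

**Proposition 2** *$F_{d,q}$ is monotone and $d$-extremal.*

**Proof:** Run the procedure on inputs $x\le x'$, with counters $h_t$ and $h'_t$, and suppose that $h_{t-1}\le h'_{t-1}$. If the counters are equal, both runs read the same variable, so $h_t\le h'_t$. Otherwise $h_t\le h_{t-1}+1\le h'_{t-1}\le h'_t$. By induction $F_{d,q}$ is monotone. The procedure is a majority tree, so Proposition 1 applies. □

**Theorem 1** *For all odd $d$, all $q\ge1$ and all $\rho=1-\delta\in(0,1)$,*
$$\mathrm{Stab}_\rho(F_{d,q})\le \rho\cdot O\Big(\frac1q+\frac1{\delta\sqrt d}\Big).$$

**Proof:** Let $\beta(s)=\binom{s}{\lfloor s/2\rfloor}2^{-s}$, so that $\beta(s)\le 1/\sqrt{s+1}$. This is the largest atom of $\mathrm{Bin}(s,\frac12)$. By the reflection principle, it is also the probability that a simple random walk started at 1 avoids 0 for $s$ steps.

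Run the procedure on $x$ and on its noisy copy $y$, with answers $\xi_t,\xi'_t$ and counters $h_t,h'_t$. Let $G_t=h_t-h'_t$ be the *gap*. The two runs read the same variable at step $t$ exactly when $m_t\mid G_{t-1}$. Given the first $t-1$ layers of both inputs, $\xi_t$ and $\xi'_t$ are uniform signs. They have correlation $\rho$ if $m_t\mid G_{t-1}$, and are independent otherwise.

Thus $G$ is itself a Markov chain. At step $t$ it moves with probability $\delta/2$ if $m_t\mid G_{t-1}$, and with probability $1/2$ otherwise. Its successive moves are independent uniform signs.

*Reduction to the gap.* The expansions (2) for $x$ and $y$ are martingales with respect to the same sequence of layers. The cross terms therefore vanish, and
$$\mathrm{Stab}_\rho(F_{d,q})=\rho\sum_{t=1}^d\mathbf E\big[\pi_t(h_{t-1})\,\pi_t(h'_{t-1})\,\mathbf 1\{m_t\text{ divides } G_{t-1}\}\big].$$
We bound $\pi_t(h'_{t-1})$ by $\beta(d-t)$. For the other factor, condition on $G_0,\dots,G_{t-1}$, and let $N$ be the number of moves in this history. In the remaining $t-1-N$ steps the two answers agree. Their common values are independent and uniform under the conditioning, because $(1,1)$ and $(-1,-1)$ are always equally likely and the law of each step depends on the past only through the gap. So $h_{t-1}$ is a constant plus $\mathrm{Bin}(t-1-N,\frac12)$, and
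$$\mathbf E[\pi_t(h_{t-1})\mid G_0,\dots,G_{t-1}]\le\beta(d-1-N)\le\frac1{\sqrt{d-N}}.$$
Now $N$ is stochastically dominated by $\mathrm{Bin}(d,\frac12)$, so $\Pr[N>3d/4]\le e^{-d/8}$. Since $q$ divides every $m_t$, we obtain
$$\frac{\mathrm{Stab}_\rho(F_{d,q})}{\rho}\le\frac2{\sqrt d}\sum_{z\in q\mathbb Z}\Lambda(z)+de^{-d/8},\qquad \Lambda(z)=\sum_{t=1}^d\beta(d-t)\Pr[G_{t-1}=z].\tag{3}$$

*Gap zero.* Consider the event that $G_{t-1}=0$ and $G_t,\dots,G_d$ are all nonzero. Given $G_{t-1}=0$, the chain moves at step $t$ with probability $\delta/2$. It then makes at most $d-t$ further moves, so it avoids 0 with probability at least $\beta(d-t)$. These events are disjoint for different $t$. Hence
$$\Lambda(0)\le 2/\delta.\tag{4}$$

*Nonzero gaps.* Fix a nonzero $z\in q\mathbb Z$. Let $j(z)$ be the least $j$ such that $p_j$ does not divide $z/q$, and put $W=W(z)=2^{j(z)+1}$. Any $W$ consecutive steps include a step $r$ with $\nu(r)=j(z)$, and for this step $m_r\nmid z$.

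Let $E_t$ be the event that $G_{t-1}=z$ and that $G_r\ne z$ whenever $t-1+W\le r\le d$. We claim that
$$\Pr[E_t]\ge\tfrac12\beta(d-t)\Pr[G_{t-1}=z].$$
This is clear if $t-1+W>d$. Otherwise, given $G_{t-1}=z$, the chain leaves $z$ during steps $t,\dots,t-1+W$ with probability at least $1/2$. After its first departure it stays away with probability at least $\beta(d-t)$, which proves the claim.

The events $E_t$ and $E_{t'}$ are disjoint when $t'\ge t+W$, so at most $W$ of the events occur. None occurs unless $|z|\le M$, where $M=\max_t|G_t|$. Therefore
$$\Lambda(z)\le 2W(z)\Pr[|z|\le M].$$
If $j(z)=j$, then $z$ is a multiple of $qp_0\cdots p_{j-1}$, which is at least $q\,(j+1)!$. Consequently
$$\sum_{z\in q\mathbb Z,\ 0<|z|\le M}W(z)\le\frac{2M}q\sum_{j\ge0}\frac{2^{j+1}}{(j+1)!}\le\frac{13M}q.$$
The gap is a martingale with $\mathbf E[G_d^2]\le d/2$, so Doob's inequality gives $\mathbf E[M]\le\sqrt{2d}$. Hence
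$$\sum_{z\in q\mathbb Z\setminus\{0\}}\Lambda(z)\le\frac{37\sqrt d}q.\tag{5}$$

By (4) and (5), the bound in (3) is at most $4/(\delta\sqrt d)+74/q+de^{-d/8}$. The last term is $O(1/\sqrt d)$. □

**Remarks:**

1. Taking $\delta=1/\ell$ for $\ell\ge2$ shows that $F_{d,q}$ has Fourier weight $O(1/q+\ell/\sqrt d)$ on levels up to $\ell$. Every halfspace has weight $O(1/\sqrt\ell)$ above level $\ell$ [Per04]. So as $d,q\to\infty$, the function $F_{d,q}$ is $(\frac12-o(1))$-far from every halfspace, although it attains the bound of [OS04] exactly.

2. At constant accuracy, the learning algorithm of [OS04] estimates coefficients up to level $O(\sqrt d)$ on a tree of depth $d$. For majority a constant level would suffice. By the first remark, level $\Omega(\sqrt d)$ is needed for other extremal functions. Kane [Kan13] showed that the accompanying junta bound $2^{O(\sqrt d)}$ is tight, using random functions whose average sensitivity is within a constant factor of the maximum.

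3. When $q\ge d$, each pair $(t,h)$ has its own variable and the counter follows a path in the *discrete web* of coalescing random walks. The web's sensitivity to noise, and the sticky behavior of its gap at zero, are known in probability [Tsi04, HW09, FNRS09]. Our additions are the link to extremal trees and the varying moduli, which fold the web onto $O(qd)$ variables. A fixed modulus would hold the gap for about $1/\delta$ steps at each of its multiples. With varying moduli, the holding time averaged over the nonzero multiples of $q$ is bounded.

## 2 A matching lower bound

We now show that no extremal function is less stable than the counter functions by more than a constant factor. We use the two-function inequality of O'Donnell, Saks, Schramm and Servedio [OSSS05]: if $f$ and $g$ are $\pm1$-valued and a tree $T$ computes $g$, then
$$\mathrm{Cov}(f,g)\le\sum_i\Pr[T\text{ queries }x_i]\cdot\mathrm{Inf}_i(f).\tag{6}$$

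**Theorem 2** *Let $d$ be odd, $n\ge d$, and $\rho=1-\delta\in(0,1)$. The minimum of $\mathrm{Stab}_\rho(f)$ over all $d$-extremal functions of $n$ variables is*
$$\Theta\Big(\rho\cdot\min\Big\{1,\ \frac dn+\frac1{\delta\sqrt d}\Big\}\Big).$$
*For each $n$ and $d$, a single function achieves this order for all $\rho$.*

**Proof:** For the upper bound, if $n\ge Kd$ take $F_{d,q}$ with $q=\lfloor n/(Kd)\rfloor$ and add dummy variables. If $n<Kd$ take $\mathsf{Maj}_d$, whose stability is at most $\rho$ because it is balanced.

For the lower bound, let $f$ be $d$-extremal. By Cauchy–Schwarz,
$$\mathrm{Stab}_\rho(f)\ge\rho\sum_i\hat f(i)^2\ge\rho\,\mathrm I(f)^2/n=\Omega(\rho d/n).$$
It remains to prove that $\mathrm{Stab}_\rho(f)=\Omega(\rho\min\{1,1/(\delta\sqrt d)\})$. Since $f$ depends on fewer than $2^d$ variables, the same calculation handles bounded $d$. So assume that $d$ is large.

Let $T$ be a majority tree for $f$. For an internal node $u$, let $i(u)$ be the variable it queries, let $\mathbf 1_u(x)$ indicate that $x$ reaches it, and let $a_u\ge0$ be its coefficient $\pi_t(h_{t-1})$ in (2). Then
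$$f(x)=\sum_u a_u\mathbf 1_u(x)\,x_{i(u)}.$$
For $i=i(u)$, none of $\mathbf 1_u(x)$, $D_if(y)$ and $f(y)-y_iD_if(y)$ depends on the $i$th coordinate. Since $\mathbf E[x_i]=0$ and $\mathbf E[x_iy_i]=\rho$, it follows that
$$\mathrm{Stab}_\rho(f)=\rho\sum_u a_u\,\mathbf E[\mathbf 1_u(x)D_{i(u)}f(y)].\tag{7}$$
Every term is nonnegative because $f$ is monotone.

Let $S_t=\xi_1+\dots+\xi_t$. Obtain $T'$ by stopping $T$ at the first time $\tau$ for which $|S_\tau|\ge\sqrt d$ or $\tau=(d+1)/2$. At an internal node $u$ of $T'$, the coefficient $a_u$ is the probability that between $(d-1)/2$ and $d$ random signs have a prescribed sum. That sum has the correct parity and magnitude less than $\sqrt d$. By Stirling's formula, $a_u\ge c/\sqrt d$ for an absolute constant $c>0$. Writing $R_i(x)$ for the indicator that $T'$ queries $x_i$, we get from (7) that
$$\mathrm{Stab}_\rho(f)\ge\frac{c\rho}{\sqrt d}\sum_i\mathbf E[R_i(x)D_if(y)].\tag{8}$$

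Next we find a function computed by $T'$ that correlates with $f$. Put $p=\Pr[|S_\tau|\ge\sqrt d]$. Then $\mathbf E[\tau]=\mathbf E[S_\tau^2]\ge pd$ and also $\mathbf E[\tau]\ge(1-p)d/2$, so $\mathbf E[\tau]\ge d/3$. Let $\mu$ be the conditional mean of $f$ given the leaf of $T'$, and let $g=\mathrm{sgn}(\mu)$, with $\mathrm{sgn}(0)=1$. Summing over the internal nodes of $T'$,
$$\mathbf E[fg]=\mathbf E|\mu|\ge\mathbf E[\mu^2]=\sum_u a_u^2\,\mathbf E[\mathbf 1_u]\ge\frac{c^2}d\,\mathbf E[\tau]\ge\frac{c^2}3.\tag{9}$$

Now condition on the resampled set $J$ and on the bits outside $J$. Under this conditioning $x$ and $y$ are independent. Apply (6) to the restrictions of $f$, $g$ and $T'$, and then average over the conditioning. This gives
$$\mathbf E[fg]-\langle g,f\rangle_\rho\le\sum_i\mathbf E[\mathbf 1\{i\in J\}R_i(x)D_if(y)]=\delta\sum_i\mathbf E[R_i(x)D_if(y)].\tag{10}$$
The equality holds because $R_i(x)$ and $D_if(y)$ depend only on coordinates other than $i$.

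By Cauchy–Schwarz, $\langle g,f\rangle_\rho\le\sqrt{\mathrm{Stab}_\rho(f)}$. Combining (8), (9) and (10),
$$\mathrm{Stab}_\rho(f)\ge\frac{c\rho}{\delta\sqrt d}\Big(\frac{c^2}3-\sqrt{\mathrm{Stab}_\rho(f)}\Big).$$
So either $\mathrm{Stab}_\rho(f)\ge c^4/36$ or $\mathrm{Stab}_\rho(f)\ge c^3\rho/(6\delta\sqrt d)$. □

**Remarks:**

1. Letting $\rho\to0$, the least value of $\sum_i\hat f(i)^2$ for a $d$-extremal function is $\Theta(d/n+1/\sqrt d)$. The equality hypothesis matters here. The Tribes function on $d$ variables is monotone, nearly balanced and of depth at most $d$, yet its level-one weight is $O(\log^2 d/d)$.

2. We do not know whether, for each fixed $\epsilon$, every $d$-extremal function is $\epsilon$-close to a function of $\mathrm{poly}(d)$ variables.

## 3 Explicit noise sensitive monotone functions

Flipping each bit with probability $\epsilon$ changes a monotone function with probability at most $\epsilon\,\mathrm I(f)\le\epsilon\sqrt n$. A constant effect therefore requires $\epsilon=\Omega(1/\sqrt n)$.

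Talagrand [Tal96] gave a random construction of monotone functions with sensitivity $\Omega(\sqrt n)$ on a constant fraction of inputs. Mossel and O'Donnell [MO03] used it to show, nonconstructively, that $\epsilon=O(1/\sqrt n)$ can suffice. Their explicit example, a recursive majority with growing arities, uses $\epsilon$ of order $(\log n)^{0.325\ldots}/\sqrt n$. We know of no earlier explicit example without a logarithmic loss.

The counter functions have both optimal properties, and they can be evaluated in one pass with $O(\log n)$ bits of memory.

**Theorem 3** *Fix $0<\eta\le1/4$. For all sufficiently large $n$, there are $q=\Theta(1/\eta)$ and $d=\Theta(\eta n)$ such that the balanced monotone function $f=F_{d,q}$ has at most $n$ variables and satisfies the following.*

1. *Flipping each bit with a suitable probability $\epsilon=O(\eta^{-3/2}/\sqrt n)$ changes $f$ with probability at least $\frac12-\eta$.*

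2. *$\Pr[\mathrm{sens}_f(x)\ge c_\eta\sqrt n]\ge c_\eta$, where $c_\eta>0$ depends only on $\eta$.*

**Proof:** Let $A$ be the constant implied in Theorem 1. Take $q=\lceil A/\eta\rceil$, let $d$ be the largest odd integer with $Kqd\le n$, and let $\delta=A/(\eta\sqrt d)$. Then $\mathrm{Stab}_{1-\delta}(f)\le2\eta$. This is part (1), with $\epsilon=\delta/2$.

For part (2) we follow the random restriction argument of [EKLM22]. Talagrand's isoperimetric inequality [Tal93] states that $\mathrm{Var}(g)\le C\,\mathbf E[\sqrt{\mathrm{sens}_g}]$ for every boolean $g$, with $C$ absolute. Apply it to the restriction of $f$ that leaves $J$ free and fixes the other bits at random. The mean variance of this restriction is $1-\mathrm{Stab}_{1-\delta}(f)\ge\frac12$. Each sensitive coordinate lies in $J$ with probability $\delta$, so Jensen's inequality gives
$$\tfrac12\le C\sqrt\delta\;\mathbf E\big[\sqrt{\mathrm{sens}_f}\big].$$
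Thus $Z=\sqrt{\mathrm{sens}_f}$ has $\mathbf E[Z]^2=\Omega(\eta\sqrt d)$, while $\mathbf E[Z^2]=\mathrm I(f)\le\sqrt d$. By the Paley–Zygmund inequality, $\mathrm{sens}_f=\Omega(\eta\sqrt d)$ with probability $\Omega(\eta)$. □

## 4 Decision trees of a given size

Let $L(s)$ be the maximum of $\sum_i\hat f(i)$ over all boolean functions with a tree of size at most $s$. Write $d=2k-1$. A tree for $\mathsf{Maj}_d$ can stop exactly when it has seen $k$ equal answers, so the smallest one has size $s(d)=\binom{2k}k$.

O'Donnell and Servedio proved that $L(s)\le\sqrt{\log_2 s}$. They conjectured that $L(s(d))=\mathrm I(\mathsf{Maj}_d)$ [OS04, Remark 2].

**Theorem 4** *Let $d$ be odd.*

1. *If $d\le15$ then $L(s(d))=\mathrm I(\mathsf{Maj}_d)$.*

2. *If $d\ge17$ then $L(s(d))-\mathrm I(\mathsf{Maj}_d)$ is positive and of order $1/\sqrt d$. Monotone functions achieve an excess of this order.*

**Proof:** Describe the shape of a tree by its set $B$ of internal nodes. This is a prefix-closed set of words over $\{+,-\}$, and the size is $|B|+1$. Call a word *balanced* if it has equally many of each sign.

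By (1), the best value of $\sum_i\hat f(i)$ for a given shape is $\mathbf E|\Sigma|$, attained by labeling each leaf with $\mathrm{sgn}(\Sigma)$. A query raises the absolute value of the running sum by 1 at a balanced node, and leaves its mean unchanged at any other node. So this best value is
$$V(B)=\sum_{u\in B\text{ balanced}}2^{-|u|}.$$
The shape $B_k$ of the smallest tree for $\mathsf{Maj}_d$ consists of the words with at most $k-1$ of each sign. It contains every balanced word of length less than $2k$. Hence whenever $|B|\le|B_k|$,
$$V(B)\le V(B_k)+s(d)\,4^{-k}=\mathrm I(\mathsf{Maj}_d)+O(1/\sqrt d).$$

In case (1), give each balanced word $u$ the weight $2^{2k+1-|u|}-1$, and each other word the weight $-1$. The total weight of $B$ is $2^{2k+1}V(B)-|B|$. It therefore suffices to show that $B_k$ has maximum weight among all finite prefix-closed sets $B$.

Outside $B_k$, the only words of positive weight are the balanced words of length $2k$, which have weight 1. The parent of such a word also lies outside $B_k$, has weight $-1$, and has no other balanced child. So $B\setminus B_k$ has weight at most 0.

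Next, charge each unbalanced word of $B_k\setminus B$ to the balanced word obtained by appending copies of its minority sign. That word also lies in $B_k\setminus B$, and its weight is at least 7. The number of charges it receives is at most the length of its final run, which is at most $k-1\le7$. So $B_k\setminus B$ has weight at least 0. This proves (1).

In case (2), let every node at depth $t-1$ query $x_t$, and call a balanced word of length $2k-2$ a *tie*. We modify $B_k$ by two operations.

- To *cut* a tie $v$ whose final run has length $r$, delete that run to get a word $w$, and make $w$ a leaf. This removes the $r+1$ internal nodes from $w$ to $v$ and lowers $V$ by $4\cdot4^{-k}$.
- To *extend* an uncut tie $v$, add the internal nodes $v{+}$ and $v{+}{-}$. This adds two nodes and raises $V$ by $4^{-k}$.

After these operations the function still equals $\mathrm{sgn}(x_1+\dots+x_{2k-2})$ whenever that sum is nonzero. On each tie it is a constant, or $x_{2k-1}$, or $x_{2k-1}\wedge(x_{2k}\vee x_{2k+1})$. Ties are pairwise incomparable, so the function is monotone, just as for Wegener's monotone addressing function [Weg85].

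For $k\ge9$, cut the two ties that consist of just two runs, and extend nine other ties. This removes $2k\ge18$ nodes, adds 18, and raises $V$ by $(9-8)4^{-k}$. So the excess is positive for every odd $d\ge17$.

For $k\ge10$, we may instead cut all $N=\binom{2k-12}{k-2}$ ties that end in one $+$ followed by nine $-$'s. Permuting the last ten signs shows that at least $9N$ other ties exist. Extend $5N$ of them. The size is unchanged, and $V$ rises by $N4^{-k}=\Theta(1/\sqrt k)$. □

**Remark:** We have $\log_2 s(d)=d-\frac12\log_2 d+O(1)$ and $\mathrm I(\mathsf{Maj}_d)^2=\frac2\pi d+O(1)$, and $L$ is nondecreasing. Theorem 4 therefore gives the size bound of [OS04] its sharp form:
$$L(s)^2=\frac2\pi\Big(\log_2 s+\frac12\log_2\log_2 s\Big)+O(1).$$
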